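# Conditioning Diffusions in Total Variation

Claude

*Autonomous unpublished manuscript*

### Optimal Rates for Lipschitz Drifts in Fixed Dimension

**Abstract.** A pre-trained diffusion model can be conditioned without retraining by reweighting guided paths. For $N$ paths of $M$ steps, Bockstael bounded the mean squared error of one conditional probability by $C(1/N+1/M)$, and left open what can be said in total variation. We determine how accurately the whole conditional law can be recovered. We consider additive noise, a fixed starting point, a fixed dimension $d$, and Lipschitz drifts that may be unbounded. The condition confines the terminal state to a regular set of dimension $k\ge1$, with $k=d-m$ for $m$ linear equations. With $M$ drift evaluations in total, the smallest worst-case mean squared total variation error is of order

$$M^{-1-2/(d+1)}+M^{-4/k},$$

without logarithmic factors. An explicit importance sampler attains this rate with a single batch of evaluations, and no adaptive algorithm does better. If the value of a linear condition is revealed only after the evaluations, the optimal rate has $d$ in place of $k$. We also give the optimal rates for every integer order of smoothness. The constants depend on $d$, and the lower bounds concern general drifts rather than exact scores.

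## 1 Introduction

Generative diffusion models produce data by simulating a stochastic differential equation whose drift contains a neural network. In risk-sensitive applications, one needs the distribution of the output under a condition that is chosen after training. Evaluating the network is the expensive operation. This raises the question of how much can be learned about the conditional distribution from a given number of evaluations.

### 1.1. Conditioning by Importance Sampling

Guided proposals [SMZ17; BMS20] steer a diffusion towards the condition and correct the resulting error with importance weights. Bockstael [Boc25] adapts them to generative diffusion with the condition $LY_T=v$. For $N$ particles and $M$ time steps, Theorem 5.1 of that work states that

$$\mathbb E\big[(\widehat P^*_{N,M}(A)-\mathbb P^*(A))^2\big]\le C\Big(\frac1N+\frac1M\Big).\tag{1.1}$$

The estimator takes order $NM$ drift evaluations, so a total of $n$ evaluations gives the bound $n^{-1/2}$. The theorem has six assumptions, on the auxiliary process, the transition densities, the weights and the set $A$. Remark 5.2 there leaves total variation to future research.

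Sequential Monte Carlo methods for the same task are studied in [Wu+24]. Strasman et al. [Str+26] give non-asymptotic bounds for them, which add approximation biases to the usual particle error for a fixed test function.

### 1.2. Exact Simulation and Complexity

Discretization error can be avoided. Parametrix expansions give unbiased estimators [BK15; AK17], and high-accuracy unconditional samplers are constructed in [Che+26]. Blanchet, Jin and Liu [BJL26] sample diffusions and fully pinned bridges exactly at finite expected cost, for uniformly elliptic coefficients that are bounded together with their first derivatives. Averaging exact samples gives mean squared error of order $n^{-1}$ for one event. Their empirical measure, however, is at total variation distance one from any non-atomic law.

The closest precedent for our result is due to Heinrich [Hei06]. He considers a fixed elliptic operator of order $2q$ with a $C^r$ right-hand side. Up to logarithms, the randomized error of recovering the solution on a $d_1$-dimensional submanifold is $n^{-\min\{(r+2q)/d_1,\ r/d+1/2\}}$. We borrow his idea of dividing the samples over the scales of a singular kernel. Subtracting an interpolant before applying Monte Carlo goes back to Bakhvalov [Bak59]; see also [HM93]. Parabolic problems with variable drift are studied through the parametrix in [PR06]. In our problem, the output is an entire conditional law, it depends nonlinearly on the drift, and both the domain and the drift are unbounded.

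### 1.3. Research and Contributions

**Definition 1.1 (Problem Statement).** *Let*

$$\mathrm dY_t=b(t,Y_t)\,\mathrm dt+\mathrm dB_t,\qquad Y_0=0\in\mathbb R^d,\quad t\in[0,1],$$

*and let $p_b(t,\cdot)$ be the continuous density of $Y_t$. Given a measure $\nu$ that describes the condition, the objective is to approximate*

$$\mathbb P_b^*(A)=\frac1{\mathcal Z_b}\int_Ap_b(1,y)\,\nu(\mathrm dy),\qquad \mathcal Z_b=\int p_b(1,y)\,\nu(\mathrm dy).$$

*An algorithm may be randomized and may choose its evaluation points adaptively. Its cost is the number of evaluations of $b$.*

We write $\langle x\rangle=1+|x|$ and make two assumptions throughout.

**Assumption 1.1 (Drift).** *Fix an integer $s\ge1$ and $\Lambda\ge1$. The drift belongs to the class $\mathcal B_s$ of functions satisfying*

$$|b(t,0)|\le\Lambda,\qquad |b(t,x)-b(t',x')|\le\Lambda\big(|x-x'|+\langle x\rangle|t-t'|\big),$$

*whose weak partial derivatives of total order $s$ in $(t,x)$ are bounded by $\Lambda\langle x\rangle$. For $s=1$, the last requirement is automatic.*

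**Assumption 1.2 (Condition).** *There are $k\in\{1,\dots,d\}$ and $\kappa\ge1$ such that the support $S$ of $\nu$ meets $B(0,\kappa)$ and*

$$\kappa^{-1}r^k\le\nu(B(y,r))\le\kappa r^k\qquad(y\in S,\ 0<r\le1).$$

*We put $m=d-k$.*

For $LY_1=v$ with $L\in\mathbb R^{m\times d}$ of rank $m<d$, the measure $\nu$ is Lebesgue measure on $\{Lx=v\}$. Inequalities $LY_1\le v$ are covered with $k=d$. So are nonempty compact regular level sets $\{\varphi=v\}$ of a $C^1$ map into $\mathbb R^m$, where $\nu$ is surface measure weighted by $\det(D\varphi D\varphi^\top)^{-1/2}$.

The setting of [Boc25] has a horizon $T$, a starting point $y_0$, a Lipschitz drift, and a positive Lipschitz scalar diffusion coefficient $\sigma(t)$. Put $\Sigma^2=\int_0^T\sigma^2$, use the time $\Sigma^{-2}\int_0^t\sigma^2$, and use the state $(Y_t-y_0)/\Sigma$. The new drift is $\Sigma\sigma(t)^{-2}b(t,y_0+\Sigma x)$, which lies in $\mathcal B_1$ for a suitable $\Lambda$. That setting is therefore included.

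From now on, $M$ is the **total** number of drift evaluations. Define

$$\alpha(M)=M^{-\frac12-\frac{s}{d+1}},\qquad \rho_k(M)=\alpha(M)+M^{-\frac{s+1}{k}}.$$

**Contribution 1 (Convergence in total variation).** *Under Assumptions 1.1 and 1.2, we construct a random probability measure $\widehat Q$ with*

$$\mathbb E\big[\mathrm{TV}(\widehat Q,\mathbb P_b^*)^2\big]\le C\big(N^{-1}+\rho_k(M)^2\big),$$

*where $N$ counts particles that need no further drift evaluations. The same run estimates the probability of any Borel set with mean squared error at most $C(N^{-1}+\alpha(M)^2)$ (Theorem 4.1).*

**Contribution 2 (Optimality).** *Neither rate in $M$ can be improved over $\mathcal B_s$, for any condition satisfying Assumption 1.2 (Theorem 5.1).*

**Contribution 3 (The value of knowing the condition).** *If the value $v$ of a linear condition, with $|v|\le1$, is revealed after the evaluations, the optimal mean squared total variation error over $\mathcal B_s$ is of order $\rho_d(M)^2$ (Theorem 5.2).*

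The rate $\alpha$ is that of randomized integration in $d+1$ variables, and it already improves (1.1). Our main subject is $\rho_k$. For $s=1$, the optimal mean squared errors are as follows.

| Task | Optimal order |
|---|---|
| One nontrivial probability | $M^{-1-2/(d+1)}$ |
| Whole law, $k\le2$ | $M^{-1-2/(d+1)}$ |
| Whole law, $k=3$ | $M^{-\min\{1+2/(d+1),\,4/3\}}$ |
| Whole law, $k\ge4$ | $M^{-4/k}$ |

### 1.4. Outline

In Section 2, we construct unbiased weights for unbounded, possibly discontinuous drifts. Section 3 describes the algorithm. The upper bounds are proved in Section 4 and the lower bounds in Section 5. Sections 6 and 7 discuss and summarize the results.

### 1.5. Preliminaries and Notation

We write $z=(t,x)$, $\tau=1-t$ and $o=(0,0)$. A point $y\in\mathbb R^d$ in the second argument of a space-time kernel stands for $(1,y)$. Total variation is $\mathrm{TV}(P,Q)=\sup_A|P(A)-Q(A)|$. Unless stated otherwise, constants, including those in $\lesssim$ and $\asymp$, depend only on $d,s,\Lambda,\kappa$.

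The density of $\mathcal N(0,tI)$ is $g_t$. For fixed $\lambda\le\lambda'$ we have $g_{\lambda t}\lesssim g_{\lambda't}$, and a polynomial factor in $|x|/\sqrt t$ can be absorbed by doubling $\lambda$. By covering, Assumption 1.2 gives

$$\nu(B(x,r))\lesssim r^k\qquad(x\in\mathbb R^d,\ r\le1).\tag{1.2}$$

In particular, Gaussian functions are $\nu$-integrable. Apart from textbook facts, we use one external result.

**Theorem 1.1 (Density bounds, special case of [MPZ21, Theorem 1.2]).** *Let $b$ be measurable and $\Lambda$-Lipschitz in $x$, with $|b(t,0)|\le\Lambda$. For $0<t\le1$, the variable $Y_t$ has a continuous density, and for a constant $\lambda'\ge1$,*

$$g_{t/\lambda'}(x-\vartheta_t)\lesssim p_b(t,x)\lesssim g_{\lambda't}(x-\vartheta_t).$$

*Here $\vartheta$ is the flow, started at zero, of the spatial mollification of $b$ at scale one.*

Since $|\vartheta_t|\lesssim t$, there is a constant $\lambda_0\ge1$ with

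$$g_{t/\lambda_0}(x)\lesssim p_b(t,x)\lesssim g_{\lambda_0t}(x),\qquad\text{and hence}\qquad\mathcal Z_b\asymp1.\tag{1.3}$$

## 2 Unbiased Importance Weights

In this section, we express $p_b$ through an auxiliary drift $a$ and a correction that is linear in $b-a$. Section 2.1 bounds the parametrix kernels of $a$. Section 2.2 turns them into unbiased estimators, and Section 2.3 derives the correction.

### 2.1. Parametrix Kernels

Put $\Lambda'=\Lambda+2$ and $\tau_0=1/(2\Lambda')$. Let $\mathcal C\supset\mathcal B_s$ be the class of Borel drifts with

$$|a(t,x)|\le\Lambda'\langle x\rangle,\qquad |a(t,x)-a(t',x')|\le\Lambda'\big(1+|x-x'|+|x||t-t'|\big).$$

For $a\in\mathcal C$ and $\Delta=t'-t>0$, define

$$q(z,z')=g_\Delta\big(x'-x-(\Delta\wedge\tau_0)a(z')\big),$$

$$H(z,z')=\big(a(z)-\mathbf 1\{\Delta\le\tau_0\}a(z')\big)\cdot\nabla q(z,z'),$$

where $\nabla$ acts on $x$. With $(F\otimes H)(z,z')=\int_{(t,t')\times\mathbb R^d}F(z,u)H(u,z')\,\mathrm du$, set

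$$R_a=\sum_{n\ge0}q\otimes H^{\otimes n},\qquad G_a=\sum_{n\ge0}\nabla q\otimes H^{\otimes n}.\tag{2.1}$$

For unbounded drifts, estimating one convolution at a time loses a constant in the Gaussian exponent at each step. We therefore estimate a whole product at once.

**Lemma 2.1 (Chain bound).** *For $\theta\in(0,1/4]$, there are $\lambda_\theta,C_\theta$ with the following property. Let $a\in\mathcal C$, and let $z_0,\dots,z_{n+1}$ have times in $[0,1]$ with gaps $\Delta_j=t_{j+1}-t_j>0$. Then*

$$\big(\Delta_0^{-1/2}q+|\nabla q|+|H|\big)(z_0,z_1)\prod_{j=1}^n|H(z_j,z_{j+1})|\le C_\theta^{n+1}e^{\theta|x_0|^2}\prod_{j=0}^n\frac{g_{\lambda_\theta\Delta_j}(x_{j+1}-x_j)}{\sqrt{\Delta_j}}.$$

*If $\sup|a|\le\varepsilon\le1$ and $n\ge1$, the right-hand side may be multiplied by $\varepsilon$.*

*Proof.* Put $\zeta_j=x_{j+1}-x_j-(\Delta_j\wedge\tau_0)a(z_{j+1})$ and

$$I=\sum_j\frac{|\zeta_j|^2}{\Delta_j},\qquad E=\sum_j\frac{|x_{j+1}-x_j|^2}{\Delta_j},\qquad X=\max_j\langle x_j\rangle.$$

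Since $\Lambda'\tau_0=1/2$ and $(1-u)^{-1}\le e^{2u}$ on $[0,1/2]$, we have

$$\langle x_{j+1}\rangle\le e^{2\Lambda'\Delta_j}\big(\langle x_j\rangle+|\zeta_j|\big).$$

Iteration and Cauchy–Schwarz give $X\le e^{2\Lambda'}(\langle x_0\rangle+\sqrt I)$. Also $E\le2I+2\Lambda'^2X^2$, so

$$E+X^2\le C_1(1+|x_0|^2+I).\tag{2.2}$$

By the definition of $\mathcal C$, the $j$th factor in the lemma is at most

$$C\big(1+|x_{j+1}-x_j|+\Delta_jX\big)\Delta_j^{-(d+1)/2}e^{-|\zeta_j|^2/(4\Delta_j)}.$$

For $\Delta_j>\tau_0$, this uses $|a(z_j)|\le\Lambda'\Delta_jX/\tau_0$. Let $c=\theta/(2C_1)$. The bracket is at most $C_\theta\exp(c|x_{j+1}-x_j|^2/\Delta_j+c\Delta_jX^2)$. By (2.2), the total exponent in the product is at most

$$c(E+X^2)-\theta I\le\theta(1+|x_0|^2)-cE.$$

This proves the bound with $\lambda_\theta=1/(2c)$. For the last claim, use $|H|\le2\varepsilon|\nabla q|$ in the factor $j=1$. □

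### 2.2. Random Evaluation

We use the randomization of [AK17; BJL26], in which the distribution of the time gaps absorbs the singularities.

**Proposition 2.1 (Bounded unbiased estimators).** *Fix $\theta\in(0,1/4]$. For $a\in\mathcal C$, the series (2.1) converge absolutely. They have unbiased estimators satisfying*

$$|\widehat R_a(z,z')|+\sqrt\Delta\,|\widehat G_a(z,z')|\le C_\theta e^{\theta|x|^2}g_{\lambda_\theta\Delta}(x'-x).\tag{2.3}$$

*Each estimator evaluates $a$ at a geometric number of points, with mean two. These points do not depend on $a$.*

*Proof.* Draw $n\ge0$ with probability $2^{-n-1}$. Set $z_0=z$ and $z_{n+1}=z'$. Draw $(\Delta_j/\Delta)_{j=0}^n$ from the Dirichlet distribution with all parameters $1/2$. Draw $x_1,\dots,x_n$ from the Brownian bridge between $z$ and $z'$ with variance parameter $\lambda_\theta$. Given $n$, the density of $(z_1,\dots,z_n)$ is

$$\frac{\prod_{j=0}^n\Delta_j^{-1/2}g_{\lambda_\theta\Delta_j}(x_{j+1}-x_j)}{D_n\Delta^{(n-1)/2}g_{\lambda_\theta\Delta}(x'-x)},\qquad D_n=\frac{\pi^{(n+1)/2}}{\Gamma((n+1)/2)}.$$

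Define $\widehat R_a$ as $2^{n+1}q(z_0,z_1)\prod_{j=1}^nH(z_j,z_{j+1})$ divided by this density. Define $\widehat G_a$ in the same way, with $\nabla q$ in place of $q$. Lemma 2.1 and $\sup_n(2C_\theta)^{n+1}D_n<\infty$ give (2.3), with a new constant. Taking expectations gives absolute convergence and unbiasedness. □

We call $n$, the Dirichlet vector and the standard normal variables of the bridge the *seed*. With the seed fixed, an estimator is an explicit function of $z'$.

We now fix the parameters. For $\widehat R_b(o,\cdot)$ we use $\theta=1/4$. With $\lambda_1=\max(\lambda_0,\lambda_{1/4})$, this gives

$$p_b(z)+|\widehat R_b(o,z)|\lesssim g_{\lambda_1t}(x).\tag{2.4}$$

Everywhere else, we use $\theta=1/(8\lambda_1)$, and we put $\lambda=2\max(\lambda_1,\lambda_\theta)$. Then

$$e^{2\theta|x|^2}g_{\lambda_1t}(x)\lesssim g_{\lambda t}(x).\tag{2.5}$$

### 2.3. Change of Drift

**Proposition 2.2 (Duhamel formula).** *For $b\in\mathcal B_s$, $a\in\mathcal C$ and every $z'$ with $0<t'\le1$,*

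$$p_b(z')=R_a(o,z')+\int_{(0,t')\times\mathbb R^d}p_b(z)\,(b-a)(z)\cdot G_a(z,z')\,\mathrm dz.\tag{2.6}$$

*In particular, $p_b=R_b(o,\cdot)$.*

*Proof.* Fix $z'$, and put $c(t)=\mathbf 1\{t'-t\le\tau_0\}a(z')$. The function

$$u_\epsilon(t,x)=g_{t'-t+\epsilon}\Big(x'-x-\int_t^{t'}c\Big)$$

solves the backward equation with drift $c(t)$ for almost every $t$. Itô's formula gives

$$\mathbb E[g_\epsilon(x'-Y_{t'})]=u_\epsilon(o)+\int_0^{t'}\!\!\int p_b\,(b-c)\cdot\nabla u_\epsilon\,\mathrm dx\,\mathrm dt.$$

As $\epsilon\downarrow0$, the left-hand side tends to $p_b(z')$, and the inner integral converges for each $t$. For $t\le t'/2$, it is uniformly bounded because $\nabla u_\epsilon$ is. For $t>t'/2$, the function $p_b|b-c|$ is bounded by (1.3), and $\|\nabla u_\epsilon(t,\cdot)\|_{L^1}\lesssim(t'-t)^{-1/2}$. Dominated convergence yields

$$p_b=q(o,\cdot)+\big(p_b(b-a)\big)\otimes\nabla q+p_b\otimes H.$$

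Iterate this identity. All integrals converge absolutely by Lemma 2.1, (2.4) and (2.5). The same bounds give

$$|p_b\otimes H^{\otimes n}|(z')\le C^nD_{n-1}g_{\lambda t'}(x')\longrightarrow0.$$

The remaining terms sum to (2.6). □

## 3 Algorithm

In this section, we choose the auxiliary drift and the proposal. The auxiliary drift of Section 3.1 is a table of values of $b$, refined near the terminal time and near $S$. Section 3.2 corrects it by sampling the integral in (2.6).

### 3.1. Tabulated Auxiliaries

Let $J$ be a large integer, $K=2^{Jk}$ and $r_*=2^{-J}=K^{-1/k}$. For $r\in[r_*,1]$, define

$$w(r)=\max(r,r_*/r)^\beta,\qquad \ell(r)=\max\Big\{\Big(\frac{r^{m+2}}{Kw(r)}\Big)^{\frac1{d+1}},\Big(\frac{r^m}{Kw(r)}\Big)^{\frac1d}\Big\}.$$

The constant $\beta\in(0,1/(d+1)]$ is fixed in Lemma 4.1. The region within distance $r$ of $S$ and within time $r^2$ of the end receives about $Kw(r)$ evaluations, at mesh $\ell(r)$. The second term in the maximum applies when one cell already spans the duration $r^2$. Put

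$$\varrho(z)=1\wedge\max\{\sqrt\tau,\operatorname{dist}(x,S),r_*\}.$$

**Definition 3.1 (Tabulated drift).** *For each unit lattice cube $Q\subset[-J,J]^d$, let $u_Q=(1+\operatorname{dist}(0,Q))^{d+1}$. For each level $r\in\{1,\frac12,\dots,r_*\}$, partition $[0,1]\times Q$ into dyadic cubes with side in $(u_Q\ell(r)/2,\,u_Q\ell(r)]$. Keep the cubes that meet $\{\varrho\le r\}$. On each of them, interpolate $b$ on a regular grid by a polynomial of degree $s-1$ in each variable.*

*For $x\in[-J,J]^d$, let $\tilde b(z)$ be the value of the interpolant at the smallest level $r\ge\varrho(z)$. Elsewhere, put $\tilde b(t,x)=\tilde b(t,\Pi x)$, where $\Pi$ projects onto $[-J,J]^d$. Write $\delta=b-\tilde b$.*

Lemma 4.2 shows that, for large $J$, this is well defined and $\tilde b\in\mathcal C$.

### 3.2. Algorithm Overview

The proposal is a conditioned Brownian motion with variance parameter $\lambda$. Define

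$$\tilde h(z)=\int g_{\lambda\tau}(y-x)\,\nu(\mathrm dy),\qquad\mu(\mathrm dy)=\frac{g_\lambda(y)\,\nu(\mathrm dy)}{\tilde h(o)},$$

and note that $\tilde h(o)\asymp1$. The remaining time $\tau$ at which a path is corrected has density

$$f(\tau)=c_f\Big(\tau^{-1/2}+\mathbf 1\{\tau\ge r_*^2\}\frac{w(\sqrt\tau)}{\tau}\Big),\qquad0<\tau<1.$$

The bracket has integral between $2$ and $2+4/\beta$, so $c_f\asymp1$.

**Algorithm 1.** ***Input:*** *integers $J$ and $N$.*

1. ***(Table step)*** *Construct $\tilde b$.*

2. ***(Sample step)*** *Draw $y_1,\dots,y_N,y_1',\dots,y_K'$ independently from $\mu$. For $i\le K$, draw $\tau_i$ from $f$ and put $t_i=1-\tau_i$. Draw $x_i$ as the position at time $t_i$ of a Brownian bridge from $o$ to $(1,y_i')$ with variance parameter $\lambda$. Then $z_i=(t_i,x_i)$ has density*
$$\pi(z)=f(\tau)g_{\lambda t}(x)\tilde h(z)/\tilde h(o).$$

3. ***(Weight step)*** *Using $N+2K$ independent seeds, define the functions*
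$$T_j(y)=\widehat R_{\tilde b}(o,y),\qquad F_i(y)=\widehat R_b(o,z_i)\,\delta(z_i)\cdot\widehat G_{\tilde b}(z_i,y).$$

4. ***(Density step)*** *Put*
$$\widehat p(y)=\frac1N\sum_{j=1}^NT_j(y)+\frac1K\sum_{i=1}^K\mathbf 1\{\tau_i\ge r_*^2\}\frac{F_i(y)}{\pi(z_i)}.$$
*Return the probability measure $\widehat Q\propto\max(\widehat p,0)\,\nu$, or $\mu$ if this measure is zero.*

5. ***(Particle step)*** *Put*
$$W_j=\frac{T_j(y_j)}{g_\lambda(y_j)},\qquad W_i'=\frac{F_i(y_i')}{f(\tau_i)g_{\lambda t_i}(x_i)g_{\lambda\tau_i}(y_i'-x_i)},$$
$$\widehat\gamma(A)=\frac1N\sum_{j=1}^NW_j\mathbf 1_A(y_j)+\frac1K\sum_{i=1}^KW_i'\mathbf 1_A(y_i').$$
*Return $\widehat P(A)=\widehat\gamma(A)/\widehat\gamma(\mathbb R^d)$ clipped to $[0,1]$, or zero if the denominator is not positive.*

The true drift is needed only for the table and for the factors $\widehat R_b(o,z_i)\delta(z_i)$. The points at which it is needed can all be drawn before any evaluation is made.

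**Remark 3.1 (Arithmetic).** For a linear condition, $\mu$ is Gaussian and $\tilde h$ is explicit. The table can be stored in dyadic trees of depth $O(\log K)$. In fixed dimension, constructing the particles then takes $O((N+K)\log K)$ expected operations, and so does evaluating $\widehat p$ at one point.

## 4 Convergence in Total Variation

In this section, we prove the upper bounds. We first deduce them from three lemmas, which are then proved in Section 4.1.

**Theorem 4.1 (Error bounds).** *Let Assumptions 1.1 and 1.2 hold, and let $M,N\ge1$. Algorithm 1, with the choice of $J$ and the stopping rule given in the proof, uses at most $M$ evaluations, at points that do not depend on $b$. Uniformly in $b\in\mathcal B_s$,*

$$\mathbb E\big[\mathrm{TV}(\widehat Q,\mathbb P_b^*)^2\big]\lesssim\frac1N+M^{-1-\frac{2s}{d+1}}+M^{-\frac{2(s+1)}k},\tag{4.1}$$

$$\sup_{A\text{ Borel}}\mathbb E\big[(\widehat P(A)-\mathbb P_b^*(A))^2\big]\lesssim\frac1N+M^{-1-\frac{2s}{d+1}}.\tag{4.2}$$

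*Proof.* **Budget.** By Lemma 4.2, the table needs $O(K)$ evaluations. The number needed in the weight step is a sum of $K$ independent geometric variables of mean two; the point $z_i$ is the last point of its chain. If this sum exceeds $3K$, stop and return $\mu$ for both outputs. By Chernoff's bound, this adds at most $e^{-cK}$ to either error.

The cost is now at most $C_2K$. Choose the largest $J$ with $C_2K\le M$, so that $K\asymp M$. If $M$ is too small for Lemma 4.2 to apply, return $\mu$; this only affects the constants. It remains to analyze the algorithm without stopping.

**Total variation.** Lemma 4.3 and Minkowski's integral inequality give

$$\mathbb E\|\widehat p-p_b(1,\cdot)\|_{L^1(\nu)}^2\lesssim\Big(\int\sqrt{g_{2\lambda}}\,\mathrm d\nu\Big)^2\big(N^{-1}+\rho_k(K)^2\big).$$

Taking the positive part does not increase the $L^1$ error. Normalization then gives

$$\mathrm{TV}(\widehat Q,\mathbb P_b^*)\le\|\widehat p-p_b(1,\cdot)\|_{L^1(\nu)}/\mathcal Z_b.$$

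Together with (1.3), this proves (4.1).

**Single sets.** By Propositions 2.1 and 2.2,

$$\gamma(A):=\mathbb E\widehat\gamma(A)=\mathcal Z_b\,\mathbb P_b^*(A)/\tilde h(o).$$

By (2.3), $|W_j|\lesssim1$. By (4.3), (4.5) and $f\gtrsim\tau^{-1/2}$, we have $|W_i'|\lesssim K^{-s/(d+1)}$. Hence $\operatorname{Var}\widehat\gamma(A)\lesssim N^{-1}+\alpha(K)^2$ for every $A$. Finally,

$$|\widehat P(A)-\mathbb P_b^*(A)|\le\frac{2|\widehat\gamma(A)-\gamma(A)|+2|\widehat\gamma(\mathbb R^d)-\gamma(\mathbb R^d)|}{\gamma(\mathbb R^d)}.$$

If $\widehat\gamma(\mathbb R^d)\ge\gamma(\mathbb R^d)/2$, this follows by subtracting the ratios. Otherwise, the right-hand side is at least one. Since $\gamma(\mathbb R^d)\asymp1$, we obtain (4.2). □

### 4.1. Lemmas for Theorem 4.1

The first lemma explains the two terms in $\rho_k$ and the absence of logarithms. The error is dominated by the two extreme scales, for every choice of $d,k,s$.

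**Lemma 4.1 (Allocation over scales).** *For $r_*\le r\le r'\le1$,*

$$r_*\le\ell(r)\le\min\{r,K^{-1/(d+1)}\},\qquad\ell(r')\le(r'/r)^2\ell(r).\tag{4.3}$$

*Moreover, $\beta$ can be chosen depending only on $d,k,s$ such that*

$$\frac1K\int_{r_*}^1\frac{\ell(r)^{2s}r^{2-k}}{w(r)}\,\frac{\mathrm dr}r\lesssim\rho_k(K)^2.\tag{4.4}$$

*Proof.* Since $w\le1$, we have $\ell(r)\ge(r_*^m/K)^{1/d}=r_*$. Since $Kw(r)\ge r^{-k}$, we have $\ell(r)\le r$. The inequalities $w(r)\ge r^\beta\ge K^{-1/(d+1)}$ bound both terms of $\ell(r)$ by $K^{-1/(d+1)}$. The last part of (4.3) follows from $w(r)/w(r')\le(r'/r)^\beta$ and $m<d$.

Let $\ell_0$ be $\ell$ with $w$ replaced by one, so that $\ell\le\ell_0w^{-1/d}$. For $r=K^{-u}$ with $u\in[0,1/k]$,

$$K^{-1/2}\ell_0(r)^sr^{1-k/2}=K^{\Phi(u)},$$

where

$$\Phi(u)=-\frac12-u\Big(1-\frac k2\Big)-s\min\Big\{\frac{1+(m+2)u}{d+1},\frac{1+mu}d\Big\}.$$

The first entry of the minimum is strictly smaller at $u=0$, and the second is strictly smaller at $u=1/k$. Thus $\Phi$ is convex and piecewise linear, with a corner in the interior. Its endpoint values are

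$$\Phi(0)=-\frac12-\frac s{d+1},\qquad\Phi(1/k)=-\frac{s+1}k.$$

Comparison with the chord gives $c_0=c_0(d,k,s)>0$ such that

$$\Phi(u)\le\max\{\Phi(0),\Phi(1/k)\}-c_0\min\{u,1/k-u\}.$$

Consequently, $K^{\Phi(u)}\le\rho_k(K)\max(r,r_*/r)^{c_0}$. Choose

$$\beta=\min\Big\{\frac1{d+1},\frac{c_0}{1+2s/d}\Big\}.$$

The left-hand side of (4.4) is then at most

$$\rho_k(K)^2\int_{r_*}^1\max(r,r_*/r)^{c_0}\frac{\mathrm dr}r\le\frac2{c_0}\rho_k(K)^2.\qquad□$$

**Lemma 4.2 (Properties of the table).** *For all sufficiently large $J$, the table uses $O(K)$ evaluations and $\tilde b\in\mathcal C$. Put $r_\tau=\max(\sqrt\tau,r_*)$. For every $y\in S$, every $z$ with $0<t<1$, and all seeds,*

$$\big|\widehat R_b(o,z)\,\delta(z)\cdot\widehat G_{\tilde b}(z,y)\big|\lesssim\ell(r_\tau)^s\,\tau^{-1/2}g_{\lambda t}(x)g_{\lambda\tau}(y-x).\tag{4.5}$$

*Proof.* **Size.** We have $u_Q\ell(r)\lesssim J^{d+1}K^{-1/(d+1)}$, so the partitions exist for large $J$. Fix $Q$ and a level $r<1$. Let $h\asymp u_Q\ell(r)$ be the side length, and put $r'=\max(r,h)$.

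Take a maximal $r'$-separated subset of the part of $S$ within distance one of $Q$. By Assumption 1.2, it has $O(r'^{-k})$ points. Each point accounts for $O((r'/h)^d)$ spatial cubes within distance $r$ of $S$. As $\ell(r)\le r$, the number of such cubes is

$$\lesssim h^{-k}+r^mh^{-d}\lesssim u_Q^{-1}r^m\ell(r)^{-d}.$$

There are $O(1+r^2/\ell(r))$ relevant time intervals. The number of kept cubes is therefore

$$\lesssim u_Q^{-1}\Big(\frac{r^m}{\ell(r)^d}+\frac{r^{m+2}}{\ell(r)^{d+1}}\Big)\le2u_Q^{-1}Kw(r).$$

At level one, the bound $O(u_Q^{-1}K)$ is immediate. Both $\sum_Qu_Q^{-1}$ and the sum of $w(r)$ over the levels are bounded. Each cube needs $s^{d+1}$ evaluations, which proves the first claim.

**Accuracy.** Interpolation reproduces polynomials of total degree $s-1$ and is bounded in the supremum norm. For $x\in[-J,J]^d$, Taylor's theorem and (4.3) give

$$|\delta(z)|\lesssim\langle x\rangle^{1+s(d+1)}\ell(\varrho(z))^s.$$

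For large $J$, it follows that $|\tilde b(t,x)-b(t,\Pi x)|\le1$ everywhere, and hence $\tilde b\in\mathcal C$. Outside the box, $|\delta(z)|\lesssim\langle x\rangle$ and $\ell\ge2^{-J}\ge2^{-|x|}$. Thus

$$|\delta(z)|\lesssim e^{\theta|x|^2}\ell(\varrho(z))^s\qquad\text{for all }z.$$

For $y\in S$, we have $r_\tau\le\varrho(z)\le r_\tau(1+|y-x|/\sqrt\tau)$. By (4.3),

$$|\delta(z)|\lesssim e^{\theta|x|^2}\big(1+|y-x|/\sqrt\tau\big)^{2s}\ell(r_\tau)^s.$$

Multiply this by (2.3) and (2.4). The exponential factors are absorbed by (2.5), and the polynomial factor is absorbed because $\lambda\ge2\lambda_\theta$. □

**Lemma 4.3 (Square error of the density).** *For every $y\in S$,*

$$\mathbb E\big[(\widehat p(y)-p_b(1,y))^2\big]\lesssim g_{2\lambda}(y)\big(N^{-1}+\rho_k(K)^2\big).$$

*Proof.* **Bias.** By Propositions 2.1 and 2.2, the only bias comes from omitting $\tau<r_*^2$ in (2.6). By (4.5) and $\ell(r_*)=r_*$, its absolute value is

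$$\lesssim r_*^sg_\lambda(y)\int_0^{r_*^2}\tau^{-1/2}\,\mathrm d\tau=2K^{-(s+1)/k}g_\lambda(y).$$

**Variance.** By (2.3), the first average in $\widehat p$ has variance $O(g_\lambda(y)^2/N)$. For the second, put $u=|y-x|/\sqrt\tau$. Integrating over $B(y,\sqrt\tau)$ gives

$$\tilde h(z)\gtrsim\tau^{(k-d)/2}e^{-(u+1)^2/(2\lambda)}.$$

Since $(u+1)^2\le\frac32u^2+3$, it follows that

$$\frac{g_{\lambda\tau}(y-x)^2}{\tilde h(z)}\lesssim\tau^{-k/2}g_{2\lambda\tau}(y-x).$$

By (4.5), the variance of the second average is therefore

$$\begin{aligned}
&\lesssim\frac1K\int_{r_*^2}^1\frac{\ell(\sqrt\tau)^{2s}}{\tau f(\tau)}\int g_{\lambda t}(x)\frac{g_{\lambda\tau}(y-x)^2}{\tilde h(z)}\,\mathrm dx\,\mathrm d\tau\\
&\lesssim\frac{g_{2\lambda}(y)}K\int_{r_*^2}^1\frac{\ell(\sqrt\tau)^{2s}\tau^{-k/2}}{w(\sqrt\tau)}\,\mathrm d\tau.
\end{aligned}$$

Substitute $\tau=r^2$ and apply (4.4). □

## 5 Optimality

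In this section, we show that both terms of $\rho_k$ are necessary. The first comes from perturbations of the drift at intermediate times, and the second from perturbations next to $\{1\}\times S$. Section 5.1 treats conditions that are revealed late. The lemmas are collected in Section 5.2.

**Theorem 5.1 (Lower bounds).** *Let $\nu$ satisfy Assumption 1.2. Consider any algorithm that uses at most $M\ge1$ evaluations in expectation for each $b\in\mathcal B_s$. An evaluation may also return all derivatives of $b$ that exist at the chosen point.*

1. *If $A$ is a Borel set with $\nu(A)>0$ and $\nu(A^c)>0$, then any output $\widehat P(A)$ satisfies*
$$\sup_{b\in\mathcal B_s}\mathbb E\big[(\widehat P(A)-\mathbb P_b^*(A))^2\big]\ge c_A\,\alpha(M)^2.$$
2. *Any output probability measure $\widehat Q$ satisfies*
$$\sup_{b\in\mathcal B_s}\mathbb E\big[\mathrm{TV}(\widehat Q,\mathbb P_b^*)^2\big]\ge c\,\rho_k(M)^2.$$

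*The positive constants may depend on $\nu$, and $c_A$ also on $A$.*

*Proof.* **Item 1.** Here constants may depend on $\nu$ and $A$. The signed measure $\nu_A=(\mathbf 1_A-\mathbb P_0^*(A))\nu$ is nonzero and tempered. In the notation of Lemma 5.2,

$$U_{0,A}(t,x)=\nabla(g_{1-t}*\nu_A)(x).$$

Suppose this vanished identically at $t=1/2$. Then $g_{1/2}*\nu_A$ would be constant, with value $(g_1*\nu_A)(0)=0$. Taking Fourier transforms would give $\nu_A=0$, a contradiction.

Hence there are a cube $D\subset(1/4,3/4)\times\mathbb R^d$ and a unit vector $e$ with $e\cdot U_{0,A}\gtrsim1$ on $D$. If $\sup|b|\le\varepsilon$, Lemma 5.2 gives $|\mathbb P_b^*(A)-\mathbb P_0^*(A)|\lesssim\varepsilon$, and then $|U_{b,A}-U_{0,A}|\lesssim\varepsilon$ on $D$. Thus $e\cdot U_{b,A}\gtrsim1$ on $D$ when $\varepsilon$ is small.

Divide $D$ into $n\asymp M$ equal cubes, with $n\ge2M$, side $h$ and lower corners $z_i$. Fix a nonzero $\psi\in C_c^\infty((0,1)^{d+1})$ with $\psi\ge0$, and put

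$$\phi_i(z)=c_1h^s\psi((z-z_i)/h)\,e.$$

For small $c_1$, every sum $\sum_i\pm\phi_i$ lies in $\mathcal B_s$ and is bounded by $\varepsilon$. By (5.1) and (1.3), changing one sign from minus to plus increases $\mathbb P^*(A)$ by at least $ch^s/n$. Lemma 5.1(1) gives a mean squared error $\gtrsim h^{2s}/n\asymp\alpha(M)^2$.

**Item 2.** A set $A$ as in Item 1 exists because $\nu$ has no atoms. This gives the lower bound $\alpha(M)^2$.

For the other term, fix $y_*\in S\cap B(0,\kappa)$. Choose a maximal set of points $x_1,\dots,x_n\in S\cap B(y_*,1)$ with mutual distances greater than $4r$. Assumption 1.2 gives $n\gtrsim r^{-k}$. Take $r=c_2M^{-1/k}$, with $c_2$ so small that $n\ge2M$ and Lemma 5.3 applies.

Let $\phi_i=\eta\phi_{x_i,r}$, with $\phi_{x_i,r}$ as in that lemma and $\eta=c_3r^s$. For small $c_3$, every sum $\sum_i\pm\phi_i$ lies in $\mathcal B_s$ and is bounded by $r$. The balls $A_i=B(x_i,r)$ are disjoint. By Lemmas 5.3 and 5.1(2), one of these drifts satisfies

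$$2\,\mathbb E\,\mathrm{TV}(\widehat Q,\mathbb P_b^*)\ge\mathbb E\sum_i|\widehat Q(A_i)-\mathbb P_b^*(A_i)|\gtrsim n\eta r^{k+1}\gtrsim M^{-(s+1)/k}.$$

Jensen's inequality completes the proof. □

### 5.1. Conditions Revealed after the Evaluations

Fix $L\in\mathbb R^{m\times d}$ of rank $1\le m<d$. Write $\mathbb P^*_{b,v}$ for the target under $LY_1=v$. We call an algorithm *condition-blind* if it finishes its evaluations before it is given $v$, after which it returns a probability measure $\widehat Q_v$.

**Theorem 5.2 (Condition-blind rate).** *With constants that may also depend on $L$,*

$$\inf\ \sup_{b\in\mathcal B_s,\ |v|\le1}\mathbb E\big[\mathrm{TV}(\widehat Q_v,\mathbb P^*_{b,v})^2\big]\asymp\rho_d(M)^2.$$

*The infimum is over condition-blind algorithms with at most $M$ evaluations in expectation.*

*Proof.* **Upper bound.** Run Algorithm 1 with Lebesgue measure on $\mathbb R^d$ and $N\ge\rho_d(M)^{-2}$. Then Lemma 4.3 holds for every $y\in\mathbb R^d$, with rate $\rho_d$. Once $v$ is given, normalize $\max(\widehat p,0)$ on $\{Lx=v\}$. The budget and total variation arguments of Theorem 4.1 apply unchanged.

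**Lower bound.** Theorem 5.1 at $v=0$ gives the term $\alpha(M)^2$. For the other term, choose $n'\gtrsim r^{-m}$ values in the unit ball with mutual distances at least $5r\|L\|$. The corresponding subspaces are more than $4r$ apart, and they satisfy Assumption 1.2 with a common $\kappa$.

On each subspace, place $\gtrsim r^{-k}$ perturbations as in the preceding proof. Their total number is $n\gtrsim n'r^{-k}\gtrsim r^{-d}$, so we can take $r\asymp M^{-1/d}$ with $n\ge2M$. Apply Lemma 5.3 to each perturbation, with the condition given by its own subspace. Lemma 5.1(2) yields a drift with

$$\sum_v\mathbb E\,\mathrm{TV}(\widehat Q_v,\mathbb P^*_{b,v})\gtrsim n\eta r^{k+1}\gtrsim n'r^{s+1}.$$

One of the $n'$ terms is therefore $\gtrsim M^{-(s+1)/d}$, and Jensen's inequality applies. □

### 5.2. Lemmas for Theorems 5.1 and 5.2

The first lemma is the averaging argument of Bakhvalov [Bak59] and Assouad [Ass83].

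**Lemma 5.1 (Unobserved signs).** *Let $\phi_1,\dots,\phi_n$ be smooth with disjoint supports, where $n\ge2M$. Suppose that $b_\xi=\sum_i\xi_i\phi_i\in\mathcal B_s$ for all $\xi\in\{-1,1\}^n$. The following holds for the outputs of any algorithm as in Theorem 5.1.*

1. *If $\Psi(\xi)$ increases by at least $\epsilon$ whenever one sign changes from $-1$ to $1$, then*
$$\max_\xi\mathbb E(\widehat\Psi-\Psi(\xi))^2\ge n\epsilon^2/8.$$
2. *If each $\Psi_i(\xi)$ increases by at least $\epsilon$ whenever $\xi_i$ changes from $-1$ to $1$, then*
$$\max_\xi\mathbb E\sum_i|\widehat\Psi_i-\Psi_i(\xi)|\ge n\epsilon/4.$$

*Proof.* Take $\xi$ uniformly at random, and reveal $\xi_i$ when the algorithm evaluates in the support of $\phi_i$. Condition on its internal randomness and on the revealed signs. The output is then fixed, and the other signs are independent and uniform. Their expected number is at least $n-M\ge n/2$.

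For an unrevealed index $i$, the conditional mean of $\xi_i(\Psi-\widehat\Psi)$ is at least $\epsilon/2$. Bessel's inequality gives Item 1. Likewise, the conditional mean of $\xi_i(\Psi_i-\widehat\Psi_i)$ is at least $\epsilon/2$, which gives Item 2. □

**Lemma 5.2 (Dependence on the drift).** *For $b,b'\in\mathcal B_s$ and Borel $A$,*

$$\mathbb P_{b'}^*(A)-\mathbb P_b^*(A)=\frac1{\mathcal Z_{b'}}\int p_{b'}(z)\,(b'-b)(z)\cdot U_{b,A}(z)\,\mathrm dz,\tag{5.1}$$

*where*

$$U_{b,A}(z)=\int G_b(z,y)\big(\mathbf 1_A(y)-\mathbb P_b^*(A)\big)\,\nu(\mathrm dy).$$

*If $\sup|b|\le\varepsilon\le1$, then*

$$|p_b(z)-g_t(x)|\lesssim\varepsilon g_{\lambda t}(x),\qquad|G_b(z,y)-\nabla_xg_\tau(y-x)|\lesssim\varepsilon e^{\theta|x|^2}\tau^{-1/2}g_{\lambda\tau}(y-x).$$

*Proof.* Apply (2.6) to $b'$ with $a=b$, and integrate against $(\mathbf 1_A-\mathbb P_b^*(A))\nu$. The term $R_b(o,\cdot)=p_b$ integrates to zero, which gives (5.1).

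The density estimate follows from (2.6) with $a=0$, together with (2.4). For $G_b$, the terms with $n\ge1$ are controlled by the last claim of Lemma 2.1, summed as in Proposition 2.1. The term with $n=0$ is $\nabla_xg_\tau(y-x)$ with its argument shifted by at most $\varepsilon\tau$. By the mean value theorem, this shift changes it by $O(\varepsilon g_{2\tau}(y-x))$. □

Fix $V\in C_c^\infty(B(0,2))$ with $0\le V\le1$ and $V=1$ on $B(0,1)$. Fix a smooth function $\chi$ equal to one on $[0,1/2]$ and zero on $[1,\infty)$.

**Lemma 5.3 (Response at the terminal time).** *Let $x_0\in S$ with $|x_0|\le\kappa+1$, and put*

$$\phi_{x_0,r}(z)=\chi(\tau/r)\,(\nabla V)((x-x_0)/r),\qquad A=B(x_0,r).$$

*There is a constant $r_0>0$ such that the following holds for $r\le r_0$. If $b,b'\in\mathcal B_s$ are bounded by $r$ and $b'-b=2\eta\phi_{x_0,r}$ with $\eta>0$, then*

$$\mathbb P_{b'}^*(A)-\mathbb P_b^*(A)\gtrsim\eta r^{k+1}.$$

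*Proof.* Write $\phi=\phi_{x_0,r}$. By Fubini's theorem and (1.2),

$$\int_{B(x_0,2r)}\tilde h(t,x)\,\mathrm dx=\int g_{\lambda\tau}(u)\,\nu(B(x_0+u,2r))\,\mathrm du\lesssim r^k.$$

Consequently,

$$\int|\phi(z)|\,\tau^{-1/2}\tilde h(z)\,\mathrm dz\lesssim r^{k+1/2}.\tag{5.2}$$

On the support of $\phi$, Lemma 5.2 gives $p_{b'}(z)=g_1(x_0)+O(r)$ and

$$G_b(z,y)=\nabla_xg_\tau(y-x)+O\big(r\tau^{-1/2}g_{\lambda\tau}(y-x)\big).$$

Also $\mathbb P_b^*(A)\lesssim r^k\le r$. Using (5.2) for each of the three errors, we find

$$\int p_{b'}\,\phi\cdot U_{b,A}\,\mathrm dz=g_1(x_0)\int_A\int\phi(z)\cdot\nabla_xg_\tau(y-x)\,\mathrm dz\,\nu(\mathrm dy)+O(r^{k+3/2}).$$

Let $V_0(x)=V((x-x_0)/r)$, so that $\phi=r\chi(\tau/r)\nabla V_0$. Integrate by parts in $x$, use the heat equation, and integrate by parts in $\tau$. The inner integral becomes

$$-2r\int_0^r\chi(\tau/r)\,\partial_\tau(g_\tau*V_0)(y)\,\mathrm d\tau=2rV_0(y)+2\int_{r/2}^r\chi'(\tau/r)(g_\tau*V_0)(y)\,\mathrm d\tau.$$

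For $y\in A$, we have $V_0(y)=1$. For $\tau\ge r/2$, we have $g_\tau*V_0\lesssim r^{d/2}$. The inner integral is thus $2r(1+O(r^{d/2}))$. Since $\nu(A)\ge r^k/\kappa$, the main term is $\gtrsim r^{k+1}$ and dominates the error for small $r$. The claim follows from (5.1) and (1.3). □

## 6 Discussion

### 6.1. Assumptions

Theorem 4.1 assumes nothing about transition densities, weight moments or the boundary of $A$. The required bounds follow from the assumptions on the drift and the condition. The theorem concerns a new estimator, and we do not claim these rates for the algorithm of [Boc25].

Our particle weights can be negative. The total variation bound is for the probability measure $\widehat Q$, whereas (4.2) is for the clipped ratios $\widehat P(A)$, which need not be additive in $A$. When $(s+1)/k\ge1/2+s/(d+1)$, the measure $\widehat Q$ attains both rates.

The cost counts drift evaluations, and the dimension is fixed. Our constants grow rapidly with $d$, $\Lambda$ and the distance of the condition from the origin. The results therefore do not give an efficient method in high dimension or for arbitrarily rare conditions.

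### 6.2. Outlook

The upper bounds apply to every drift in $\mathcal B_s$, whether it comes from an exact score or a learned one. The lower bounds use drifts that need not be exact scores, so that smaller class may admit faster rates. Another question is whether one random probability measure can attain both (4.1) and (4.2) for all $k$.

## 7 Conclusion

For additive noise in fixed dimension, a drift in $\mathcal B_s$ and a regular $k$-dimensional condition, $M$ drift evaluations determine the conditional law up to a root mean squared total variation error of order

$$M^{-\frac12-\frac s{d+1}}+M^{-\frac{s+1}k},$$

and this order is optimal in the worst case. The first term is the error for a single probability. The second is the error of resolving the law along the condition. For a linear condition whose value is not known when the drift is evaluated, $k$ is replaced by $d$.
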